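\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Geometric Rates for Kernel-based Sampling Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khanna, Hodgkinson and Mahoney showed that weighted kernel herding (WKH) and sequential Bayesian quadrature (SBQ) approach the error of the best $r$-point quadrature rule at a geometric rate. We prove their theorem, with the same constants, by a single chain of two inequalities. One is the hypothesis on the kernel matrix, and the other expresses that the algorithm is greedy. The same chain also yields a stronger conclusion: if the relevant kernel matrices have eigenvalues at least $\lambda$, both algorithms match or beat the best $r$-point rule after $\lceil 4r/\lambda\rceil$ steps.
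\end{abstract}

\section{Introduction}

A quadrature rule replaces an expectation under a probability measure $\pi$ by a finite sum,
\[
\int_\cX f\,d\pi \approx \sum_{\bx\in\sfS} w_\bx f(\bx).
\]
Finding the best set $\sfS$ of a given size is a nonconvex problem, so the points are often chosen one at a time. Kernel herding~\cite{CWS} does this with uniform weights. Weighted kernel herding (WKH) and sequential Bayesian quadrature (SBQ)~\cite{HD,KHM} also refit all the weights after each choice.

The main theorem of Khanna, Hodgkinson and Mahoney~\cite[Theorem~1]{KHM} bounds the cost of choosing greedily. If the relevant kernel matrices have condition number at most $\kappa$, then $r\kappa\log(1/\epsilon)$ steps of either algorithm achieve a fraction $1-\epsilon$ of the reduction in squared error achieved by the best $r$ points.

This note proves the theorem by one comparison. Let $\lambda$ be a lower bound on the eigenvalues. For each point of the best rule that has not yet been selected, consider adding that point alone, with $\lambda$ times its optimal weight. Expanding squares shows that the gains of these trial moves sum to at least $\lambda$ times the gap to the best rule. There are at most $r$ trial moves, and the greedy step is as good as each of them. So every step closes a fraction $\lambda/r$ of the gap.

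\subsection{Contributions}
\begin{itemize}
\item A proof of the approximation guarantee (Theorem~\ref{thm:approx}) in one display, for both algorithms and in any dimension. It relies on no cited result. The contraction it establishes is known, and Section~\ref{sec:related} lists the steps of earlier proofs that are no longer needed.
\item A proof, from the same display, that the factor $\log(1/\epsilon)$ can be replaced by $4$ and the error $\epsilon$ by zero (Theorem~\ref{thm:finite}). This is not used for Theorem~\ref{thm:approx}.
\end{itemize}
Two displayed formulas of~\cite{KHM}, the WKH selection rule and the convexity assumption, differ from the way that paper uses or explains them. We take the selection rule from its proof and the assumption from its explanation. Appendix~\ref{app:examples} shows that the theorem is false if either display is read literally.

\subsection{Notation}
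Let $k$ be a real positive semidefinite kernel on $\cX$, with reproducing kernel Hilbert space $\cH$, inner product $\langle\cdot,\cdot\rangle_k$ and norm $\|\cdot\|_k$. The \emph{atom} at $\bx$ is $\phi(\bx)=k(\cdot,\bx)$, so $f(\bx)=\langle f,\phi(\bx)\rangle_k$ for $f\in\cH$. Sans serif letters denote finite subsets of $\cX$, and $a_+=\max(a,0)$.

\section{Background}

\paragraph{Maximum Mean Discrepancy (MMD).}
Let $\mu_\pi=\int\phi\,d\pi$ be the mean embedding of $\pi$. The MMD of a quadrature rule is its largest error over the unit ball of $\cH$. With the best weights on $\sfS$, its square is
\[
g(\sfS):=\min_{\bw}\Big\|\mu_\pi-\sum_{\bx\in\sfS}w_\bx\phi(\bx)\Big\|_k^2 .
\]
The minimum is attained by projecting $\mu_\pi$ orthogonally onto the span of $\phi(\sfS)$. In particular, $g$ does not increase when points are added, and $g(\emptyset)=\|\mu_\pi\|_k^2$.

\paragraph{Weighted Kernel Herding and Sequential Bayesian Quadrature.}
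Algorithm~\ref{algo} describes both methods. WKH selects the atom most correlated with the residual, and SBQ selects the atom that reduces $g$ the most. As in~\cite{KHM}, the optima in these selections are assumed to be attained. Ties are broken arbitrarily, and once the residual is zero the set is left unchanged.

\begin{algorithm}[ht]
\caption{WKH or SBQ with $s$ iterations}
\label{algo}
\begin{algorithmic}[1]
\STATE $\sfS_0=\emptyset$
\FOR{$n=0,\dots,s-1$}
\STATE Let $p_n$ be the projection of $\mu_\pi$ onto the span of $\phi(\sfS_n)$, and let $\rho_n=\mu_\pi-p_n$
\STATE WKH: $\bx_{n+1}\in\argmax_{\bx}|\rho_n(\bx)|$; \quad SBQ: $\bx_{n+1}\in\argmin_{\bx}g(\sfS_n\cup\{\bx\})$
\STATE $\sfS_{n+1}=\sfS_n\cup\{\bx_{n+1}\}$
\ENDFOR
\STATE return $\sfS_s$ with its optimal weights
\end{algorithmic}
\end{algorithm}

\section{Related Works}\label{sec:related}

In sparse approximation, WKH is called orthogonal matching pursuit (OMP) and SBQ is called forward regression. Geometric guarantees for them predate~\cite{KHM}, and the proofs follow two routes. To describe these, let $\sfT$ be the comparison set, $\Delta$ the current gap in squared error, and $v$ the difference between the embeddings of the comparison rule and the current rule.

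The first route passes through the optimal rule on $\sfS_n\cup\sfT$, and bounds its gain in terms of the gains of single points. Das and Kempe~\cite{DK} do this with eigenvalue estimates for residual covariance matrices. Elenberg et al.~\cite{EKDN} use restricted strong convexity, and Boutsidis et al.~\cite{BLS} use weak supermodularity. The proof in~\cite{KHM} is of this type. It optimizes a step length, orthogonalizes $\sfT$ against $\sfS_n$, and bounds the joint gain by maximizing a quadratic involving a projected gradient.

The second route compares with $\sfT$ directly. It is due to Shalev-Shwartz, Srebro and Zhang~\cite{SSZ}; see also~\cite[Lemma~A.3]{Zhang}. Its streamlined form by Cohen, Dahmen and DeVore~\cite[Lemma~2.2]{CDD} is the simplest earlier proof we know, and the closest to ours. They reduce to the case $\Delta\ge0$ and apply the AM--GM inequality to $\|v\|_k$ and $\sqrt\Delta$, obtaining $\Delta\le\langle\rho_n,v\rangle_k^2/\|v\|_k^2$. They bound the numerator by H\"older's inequality, the greedy rule and the Cauchy--Schwarz inequality, and the denominator by the eigenvalue hypothesis.

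We start from the same expansion of $\Delta$ as~\cite{CDD}, but of these estimates we keep only the greedy rule and the eigenvalue hypothesis. There is no case distinction, quotient or comparison of $\ell_1$ and $\ell_2$ norms. The auxiliary optimization on $\sfS_n\cup\sfT$ from the first route is also absent. Trial moves proportional to the coefficients of a comparison vector are not our idea. They occur in the analysis of forward--backward selection by Jalali, Johnson and Ravikumar~\cite{JJR}, and of replacement algorithms by Axiotis and Sviridenko~\cite{AS}. The saving here comes from fixing the proportion at $\lambda$, so that the quadratic terms of the trial moves are exactly those supplied by the hypothesis.

There are also earlier iteration bounds that do not depend on $\epsilon$. For unit atoms with sparse eigenvalues between $\lambda$ and $\Lambda$, Zhang~\cite[Theorem~2.1]{Zhang} shows that OMP matches any $r$-term approximation, up to an additive noise term, in $(4r/\lambda)\log(20\Lambda/\lambda)$ steps. He conjectures that the logarithm is necessary. Under a restricted isometry condition, \cite[Theorem~1.1]{CDD} obtains a constant multiple of the best $r$-term error in $O(r)$ steps. Sparsity linear in the condition number is achieved in~\cite{AS} by a different algorithm. We do not know of an earlier statement of Theorem~\ref{thm:finite}. For rates of greedy quadrature in terms of entropy numbers, with no eigenvalue hypothesis, see Karvonen and Santin~\cite{KS}.

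\section{Convergence Results}

Fix a run $\sfS_0,\dots,\sfS_s$ of either algorithm, an integer $r\ge1$, and a set $\sfT$ of at most $r$ points. The theorem of~\cite{KHM} is the case where $\sfT$ minimizes $g$ among such sets.

\begin{assumption}[Convexity/Smoothness]\label{as:rsc}
There are constants $0<m_\omega\le M_\Omega<\infty$ such that, for each $n<s$ and each weight vector $\bu$ on $\sfT\cup\sfS_n$,
\[
\frac{m_\omega}{2}\|\bu\|_2^2\le\Big\|\sum_{\bx\in\sfT\cup\sfS_n}u_\bx\phi(\bx)\Big\|_k^2\le\frac{M_\Omega}{2}\|\bu\|_2^2 .
\]
\end{assumption}

This says that the squared MMD is $m_\omega$-strongly convex and $M_\Omega$-smooth in the weights. It is a bound on the eigenvalues of the kernel matrix, which is how~\cite{KHM} explains the assumption.

\begin{assumption}[Standardization]\label{as:std}
Every atom has norm one: $k(\bx,\bx)=1$ for all $\bx\in\cX$.
\end{assumption}

Taking a single atom in Assumption~\ref{as:rsc} gives $M_\Omega\ge2$. Hence, with $\lambda=m_\omega/M_\Omega\in(0,1]$,
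\begin{equation}\label{eq:lower}
\Big\|\sum_{\bx\in\sfT\cup\sfS_n}u_\bx\phi(\bx)\Big\|_k^2\ \ge\ \lambda\sum_{\bx\in\sfT\setminus\sfS_n}u_\bx^2
\qquad\text{for all $\bu$ and all $n<s$.}
\end{equation}
Nothing else from Assumption~\ref{as:rsc} will be used. One may instead impose the eigenvalue bounds after replacing the atoms of $\sfT\setminus\sfS_n$ by their components orthogonal to $\phi(\sfS_n)$, as the notation of~\cite{KHM} suggests. That version also implies~\eqref{eq:lower}, because projection does not increase norms.

\begin{theorem}[Approximation Guarantee]\label{thm:approx}
Let Assumptions~\ref{as:rsc} and~\ref{as:std} hold, let $0<\epsilon<1$, and let $s\ge r\frac{M_\Omega}{m_\omega}\log\frac1\epsilon$. Then, for both WKH and SBQ,
\[
g(\sfS_s)\le(1-\epsilon)\,g(\sfT)+\epsilon\,\|\mu_\pi\|_k^2 .
\]
More generally, the conclusion holds under Assumption~\ref{as:std} whenever~\eqref{eq:lower} holds for some $\lambda\in(0,1]$ and $s\ge\frac r\lambda\log\frac1\epsilon$.
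\end{theorem}

\noindent\emph{Proof Outline.} Let $w_\bx$ be optimal weights on $\sfT$. Compare the greedy step with the move from $p_n$ to $p_n+\lambda w_\bx\phi(\bx)$, and sum over $\bx\in\sfT\setminus\sfS_n$. The complete proof is in Appendix~\ref{app:approx}.

\subsection{Realizability}

The target is \emph{realizable} on $\sfT$ if $g(\sfT)=0$. In that case, taking $\epsilon=\exp(-sm_\omega/(rM_\Omega))$ in Theorem~\ref{thm:approx} gives
\[
g(\sfS_s)\le\exp\Big(-\frac{s\,m_\omega}{rM_\Omega}\Big)\,g(\emptyset),
\]
which is the geometric rate of~\cite[Theorem~2]{KHM}.

\section{Removing the Logarithm}

The proof of Theorem~\ref{thm:approx} bounds the gain of every trial move by the gain of the greedy step. For a given point of $\sfT$, this is close to tight only while the greedy gain is of order $(\lambda w_\bx)^2$. Keeping track of that scale gives a bound independent of $\epsilon$.

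\begin{theorem}\label{thm:finite}
Let Assumption~\ref{as:std} hold, and let~\eqref{eq:lower} hold for some $\lambda\in(0,1]$. If $s\ge4r/\lambda$, then $g(\sfS_s)\le g(\sfT)$ for both WKH and SBQ.
\end{theorem}

\noindent\emph{Proof Outline.} The steps that each gain at most $t^2$ have total gain at most $\sum_{\bx\in\sfT}(2|w_\bx|t-\lambda w_\bx^2)_+$, as long as the gap stays positive. Integrating against $2t^{-3}\,dt$ counts each step once and charges at most $4/\lambda$ to each point of $\sfT$. See Appendix~\ref{app:finite}.

\medskip
In the realizable case the error is therefore exactly zero after $\lceil4r/\lambda\rceil$ steps. Like Theorem~\ref{thm:approx}, this requires one value of $\lambda$ to serve for the whole run, which is a real restriction for smooth kernels. The proofs apply unchanged to any target vector and any dictionary of unit vectors in a real Hilbert space. Thus, for least squares with unit columns, the logarithm in Zhang's iteration bound~\cite{Zhang} is not necessary.

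\section{Conclusion}

The approximation guarantee for WKH and SBQ follows from comparing each greedy step with at most $r$ explicit one-point moves. The same comparison shows that $\lceil4r/\lambda\rceil$ steps close the gap to the best $r$-point rule entirely. We have not determined the best constant in place of $4$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
Adding $t\phi(\bx)$ to $p_n$ lowers the squared error by $2t\rho_n(\bx)-t^2$. Both algorithms do at least as well:
\begin{equation}\label{eq:greedy}
2t\rho_n(\bx)-t^2\le g(\sfS_n)-g(\sfS_{n+1})\qquad\text{for all }\bx\in\cX,\ t\in\mathbb{R}.
\end{equation}
Indeed, SBQ optimizes over the new point and all the weights. For WKH, $|\rho_n(\bx_{n+1})|\ge|\rho_n(\bx)|$, so adding one of $\pm t\phi(\bx_{n+1})$ gains at least as much, and refitting can only help.

Let $q=\sum_{\bx\in\sfT}w_\bx\phi(\bx)$ attain $g(\sfT)$, and put $\Delta_n=g(\sfS_n)-g(\sfT)$. Fix $n<s$ and let $v=q-p_n$, so that $\Delta_n=\|\rho_n\|_k^2-\|\rho_n-v\|_k^2$. The vector $v$ is $\sum_{\bx\in\sfT\setminus\sfS_n}w_\bx\phi(\bx)$ plus a combination of atoms of $\sfS_n$, and those atoms are orthogonal to $\rho_n$. By~\eqref{eq:lower}, and then~\eqref{eq:greedy} with $t=\lambda w_\bx$,
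\begin{equation}\label{eq:chain}
\lambda\Delta_n
=2\lambda\langle\rho_n,v\rangle_k-\lambda\|v\|_k^2
\le\sum_{\bx\in\sfT\setminus\sfS_n}\Big(2\lambda w_\bx\,\rho_n(\bx)-(\lambda w_\bx)^2\Big)
\le r\,(\Delta_n-\Delta_{n+1}).
\end{equation}
Thus $\Delta_{n+1}\le(1-\lambda/r)\Delta_n$. Since $\lambda\le r$ and $\Delta_0=\|\mu_\pi\|_k^2-g(\sfT)\ge0$, we get $\Delta_s\le(1-\lambda/r)^s\Delta_0\le e^{-\lambda s/r}\Delta_0\le\epsilon\Delta_0$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
Keep the notation above, and suppose that $\Delta_s>0$. For $n<s$ put $\gamma_n=\sqrt{\Delta_n-\Delta_{n+1}}$. This is positive by~\eqref{eq:chain}, because $\Delta_n\ge\Delta_s>0$. Taking $t=\rho_n(\bx)$ in~\eqref{eq:greedy} gives $|\rho_n(\bx)|\le\gamma_n$. The first inequality of~\eqref{eq:chain}, divided by $\lambda$, therefore yields
\[
\Delta_n\le F(\gamma_n),\qquad\text{where}\quad F(t):=\sum_{\bx\in\sfT}\big(2|w_\bx|t-\lambda w_\bx^2\big)_+
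\]
is nonnegative and nondecreasing. It follows that, for every $t>0$,
\begin{equation}\label{eq:level}
\sum_{n<s:\ \gamma_n\le t}\gamma_n^2\le F(t),
\end{equation}
with strict inequality whenever the sum is nonempty. Indeed, if $j$ is its first index, the sum is at most $\Delta_j-\Delta_s<\Delta_j\le F(\gamma_j)\le F(t)$.

Integrate~\eqref{eq:level} against $2t^{-3}\,dt$ over $(0,\infty)$. On the left, each $n$ contributes $\gamma_n^2\int_{\gamma_n}^\infty2t^{-3}\,dt=1$. On the right, a point of weight zero contributes nothing, and a point with $a=|w_\bx|>0$ contributes
\[
\int_{\lambda a/2}^\infty\Big(\frac{4a}{t^2}-\frac{2\lambda a^2}{t^3}\Big)dt=\frac8\lambda-\frac4\lambda=\frac4\lambda .
\]
Hence $s<4r/\lambda$, a contradiction.
\end{proof}

\subsection{On the Statement of the Theorem}\label{app:examples}

The two examples below justify our reading of~\cite{KHM}. They play no part in the proofs. In each, $\cX$ is a finite set of unit vectors, $k$ is the Euclidean inner product, and $\be_i$ is the $i$th standard basis vector.

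\paragraph{The norm in Assumption~\ref{as:rsc}.}
The displayed assumption in~\cite{KHM} measures increments in $\|\cdot\|_k$, whereas the text after it describes a bound on the eigenvalues of the kernel matrix. In $\|\cdot\|_k$, the assumption holds for every kernel with $m_\omega=M_\Omega=2$. With $r=2$ and $\epsilon=1/e$, the theorem would then give $g(\sfS_2)\le g(\emptyset)/e$ for every two-point target.

Let $\cX$ consist of $\mathbf a_\pm=(\be_1\pm3\be_2)/\sqrt{10}$ and $\mathbf b_j=(\be_1+2\be_j)/\sqrt5$ for $j=3,4$. Let $\pi$ be uniform on $\{\mathbf a_+,\mathbf a_-\}$, so that $\mu_\pi=\be_1/\sqrt{10}$. Both algorithms first select some $\mathbf b_j$, say $\mathbf b_3$. The residual is then proportional to $2\be_1-\be_3$, so WKH selects $\mathbf b_4$. So does SBQ, because
\[
g(\{\mathbf b_3,\mathbf b_4\})=\tfrac23\,g(\emptyset)<\tfrac{36}{49}\,g(\emptyset)=g(\{\mathbf b_3,\mathbf a_\pm\}).
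\]
Since $2/3>1/e$, the conclusion fails under this reading.

\paragraph{The WKH selection rule.}
The proof in~\cite{KHM} requires the selected atom to dominate the comparison atoms in squared correlation with the residual, as it does in Algorithm~\ref{algo}. The rule displayed there instead maximizes $\mu_\pi(\bx)-c\,p_n(\bx)$ with $c=n/(2n+2)$. The conclusion fails for that rule, and also for the signed residual rule $c=1$.

Let $\pi$ be uniform on $\be_1,\dots,\be_{12}$, and let $\cX$ consist of these points and $\mathbf a=-\sum_i\be_i/\sqrt{12}$. Take $r=1$ and $\sfT=\{\mathbf a\}$, so that $g(\sfT)=0$. In each of the first three steps, either score equals $1/12$ at an unselected $\be_i$, is smaller at a selected one, and is negative at $\mathbf a$. So three distinct $\be_i$ are selected, and $g(\sfS_3)=\frac34g(\emptyset)$. For $n\le3$, the kernel matrix of $\sfT\cup\sfS_n$ has extreme eigenvalues $1\pm\sqrt{n/12}$. Assumption~\ref{as:rsc} thus holds with $m_\omega=1$ and $M_\Omega=3$, and the theorem would give $g(\sfS_3)\le g(\emptyset)/e$.

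The signed residual rule does satisfy~\eqref{eq:greedy} for $t\ge0$. The proof of Theorem~\ref{thm:approx} therefore covers it whenever the optimal weights on $\sfT$ are nonnegative.

\end{document}
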